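# The Overlap of the Dini Derivatives Governs the Asymptotic Regret of Threshold Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the expected regret guarantee of the ZOOM algorithm for threshold estimation can be improved. We keep its assumption that the four Dini derivatives of the monotone response function at the threshold are finite and positive, and we fix the function while the budget $T$ tends to infinity. The answer depends on the ratio $\kappa=\min(D^-,D^+)/\max(D_-,D_+)$, which measures the overlap of the left and right ranges of slopes. For a fixed target $\mu_*$ and any prescribed Dini derivatives, the best worst-case value of $\limsup_T\sqrt T\,\mathbb E(\mathcal R_T)$ has order $\min(1,\kappa)\sqrt{1+|\log\kappa|}$. It is equivalent to $\min(1,\kappa)\sqrt{2\mu_*(1-\mu_*)|\log\kappa|}$ as $\kappa\to0$ or $\kappa\to\infty$. For each algorithm, the lower bound holds on a single bi-Lipschitz function. For $\kappa\ge1$, we match it with one model-agnostic algorithm. We also prove that no model-agnostic algorithm can match it as $\kappa\to0$.

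## 1 Introduction

In the Threshold Estimation Problem (TEP), an agent queries an unknown non-decreasing function $\psi$ through $T$ Bernoulli observations. It must then return an input $\hat s$ with small simple regret $\mathcal R_T=|\psi(\hat s)-\mu_*|$. The problem models psychometric experiments, which seek the stimulus intensity that an observer detects with a given probability $\mu_*$. Since the shape of $\psi$ is rarely known, model-agnostic methods are of particular interest.

Two such methods are DOS (Audiffren, 2021) and ZOOM (Audiffren, 2023). When the Dini derivatives of $\psi$ at the threshold are finite and positive, the guarantee given for ZOOM is

$$\mathbb E(\mathcal R_T)\le C_\psi\sqrt{\frac{\log T\,\log\log T}{T}}.$$

It comes with a lower bound of order $1/\sqrt T$, proved with functions that change with $T$. These results leave open whether the logarithms are needed, and how the regret depends on the four derivatives in the assumption.

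**Contributions.** We answer both questions, for a fixed function and $T\to\infty$. Near the threshold, the difference quotients of $\psi$ sweep an interval $[D_-,D^-]$ on the left and an interval $[D_+,D^+]$ on the right. What matters is how much these two intervals *overlap*. Let

$$\kappa=\frac{\min(D^-,D^+)}{\max(D_-,D_+)},\qquad \sigma^2=\mu_*(1-\mu_*).$$

For functions with prescribed Dini derivatives, we show that the optimal worst-case coefficient of $1/\sqrt T$ in the expected regret is

$$(1+o(1))\,\sigma\min(1,\kappa)\sqrt{2|\log\kappa|}\qquad\text{as }\kappa\to0\text{ or }\kappa\to\infty,$$

and we find its order for every $\kappa$ (Corollary 5). The result has three parts.

- For every algorithm and every choice of finite positive Dini derivatives, we construct one bi-Lipschitz function on which the lower bound holds along infinitely many budgets (Theorem 4).
- A model-agnostic algorithm, TILT, has expected regret $O(1/\sqrt T)$ on each function satisfying ZOOM's assumption. Its coefficient has the optimal order for $\kappa\ge1$, and the optimal leading constant as $\kappa\to\infty$ (Theorem 2).
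- When $\kappa<1$, an agent who knows the Dini derivatives attains the smaller coefficient above (Theorem 3). No single algorithm has a guarantee that tends to zero with $\kappa$ (Theorem 6).

## 2 The Threshold Estimation Problem

**Notation.** A response function is a continuous non-decreasing map $\psi:[0,1]\to[0,1]$ whose image contains $\mu_*$ in its interior. We write $f=\psi-\mu_*$, and $s_*$ for a zero of $f$. We extend $f$ to $\mathbb R$ by constants, so sampling or returning a point outside $[0,1]$ means using the nearest endpoint.

At round $t\le T$, the agent chooses $x_t$ and observes a fresh Bernoulli variable $Y_t$ of mean $\psi(x_t)$. An algorithm $\mathcal A$ consists of one procedure, possibly randomized, for each $T$. Its *regret coefficient* on $\psi$ is

$$\rho(\mathcal A,\psi)=\limsup_{T\to\infty}\sqrt T\;\mathbb E|f(\hat s)|.$$

We write $\hat f(x)$ for an average of observations at $x$ minus $\mu_*$, and $[x]_+=\max(x,0)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

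### 2.1 Smoothness of the response function

Let $D_-$ and $D^-$ be the lower and upper limits of $f(s_*+h)/h$ as $h\uparrow0$. Let $D_+$ and $D^+$ be its lower and upper limits as $h\downarrow0$. We use the assumption of Audiffren (2023), which makes $s_*$ unique.

**Assumption 1** *The four Dini derivatives $D=(D_-,D^-,D_+,D^+)$ belong to $(0,\infty)$.*

**Definition 1 (Overlap index)** *Set*

$$a=\max(D_-,D_+),\qquad b=\min(D^-,D^+),\qquad \kappa=b/a,\qquad \Lambda=[\log\kappa]_+.$$

If $\kappa\ge1$, the two Dini intervals intersect in $[a,b]$. If $\kappa<1$, they are separated by the gap $(b,a)$.

Call $D\in(0,\infty)^4$ *admissible* if $D_-\le D^-$ and $D_+\le D^+$. Let $\Psi(D)$ be the set of response functions whose Dini derivatives at the threshold are exactly $D$. We study

$$V(D)=\inf_{\mathcal A}\ \sup_{\psi\in\Psi(D)}\rho(\mathcal A,\psi).$$

The limit in $T$ is taken before the supremum because Assumption 1 only concerns arbitrarily small neighborhoods of $s_*$. A lower bound on $V$ therefore requires a hard function that does not depend on $T$.

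The reflection $\psi(x)\mapsto1-\psi(1-x)$, $\mu_*\mapsto1-\mu_*$ exchanges left and right and preserves $\sigma$, $a$ and $b$. We use it whenever we argue by symmetry.

## 3 Related Works

**Stochastic root finding.** The procedure of Robbins and Monro (1951) attains the rate $1/\sqrt T$ when it is tuned to a lower bound on the difference quotients (Chung, 1954). The resulting bound on the regret coefficient is proportional to the ratio of the largest quotient to the smallest. Averaging removes the tuning when $\psi$ is smooth with a positive derivative (Polyak and Juditsky, 1992).

Bisection methods require less regularity, but their guarantees lose logarithmic or slightly larger factors (Zhu et al., 2016; Frazier et al., 2019). Yu et al. (2025) estimate the root at the optimal rate up to logarithms under a growth condition, and remove the logarithms when a positive derivative exists.

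**Noisy binary search.** Karp and Kleinberg (2007) showed that searching $n$ monotone coins to accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-2}\log n)$ samples. Gretta and Price (2023) found the sharp constant, which is $2\sigma^2$ for small $\varepsilon$. Cheshire et al. (2020) obtained the minimax expected regret $\sqrt{\log n/T}$ for monotone thresholding bandits, and $\sqrt{\log T/T}$ for Hölder functions.

Our constant for large $\kappa$ is that of Gretta and Price with $n=\kappa$. What is new is that the effective number of coins is the overlap index, which does not grow with $T$, and that the agent need not know it.

**Making the gradient small.** The TEP asks for a point where the convex function $\int f$ has small derivative. For strongly convex smooth functions in any dimension, Foster et al. (2019) give a sample bound whose leading term carries the cube of the logarithm of the condition number. For smooth convex functions, they prove a logarithmic lower bound by embedding noisy binary search. We use the same embedding idea when $\kappa>1$. The index $\kappa$ can be arbitrarily smaller than the condition number (Section 5).

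**Other related works.** The last phase of TILT is probabilistic bisection (Horstein, 1963; Burnashev and Zigangirov, 1974), combined with the mixture of learning rates of Koolen and van Erven (2015). Our change of measure follows the strong converse method of Arimoto (1973). Lower bounds on a single instance were studied in learning theory by Antos and Lugosi (1998). To our knowledge, the dependence of the regret on the four Dini derivatives has not been determined before.

## 4 Contributions

We describe TILT in Section 4.1, then state the upper bounds (Section 4.2) and the lower bounds (Section 4.3). This section contains sketches only. The complete proofs are in the appendices.

### 4.1 TILT

#### 4.1.1 Strategy

The two sides of the threshold can do different jobs. The side with lower derivative $a$ reveals the position of $s_*$ to within about $1/(a\sqrt T)$, provided the agent aims slightly off target, towards that side. The side with upper derivative $b$ contains an interval of good answers of length about $1/(b\sqrt T)$. When $\kappa>1$, about $\kappa$ candidates remain to be searched.

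We first define a routine $\mathrm{BASE}(T,\eta)$ for $\eta\in[T^{-1/8},1/2]$, made of the next three steps. Whenever $T$ is too small for a procedure to be defined or to fit in the budget, it returns $1/2$.

#### 4.1.2 Guessing a slope

Let $G$ be the least power of two with $G\ge T^{1/4}$. Sample each point of $\{0,1/G,\dots,1\}$ exactly $G^2$ times, which uses at most $16T^{3/4}$ samples. Let $\tilde s$ be a grid point minimizing $|\hat f|$. Starting from $d_0=1$, compute for $1\le j\le\frac14\log_2G$

$$\hat l_j=2^j|\hat f(\tilde s-2^{-j})|,\qquad \hat r_j=2^j|\hat f(\tilde s+2^{-j})|,\qquad d_j=\operatorname{median}(d_{j-1},\hat l_j,\hat r_j).$$

The guess thus moves only when both sides pull it in the same direction. Let $d$ be its last value, replaced by $1$ if it is zero.

#### 4.1.3 Tilted bisection

Given a budget $n$ and the slope $d$, set $m=\lceil\log_2\log_2n\rceil$, $y_{m+1}=1/2$, and

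$$\varepsilon_i=\frac{4^{i+1}}{\sqrt n},\qquad w_i=\frac{16\cdot2^{2^i}\varepsilon_i}{d},\qquad N_i=\Big\lfloor\frac n{4^{i+1}}\Big\rfloor.$$

The *left ladder* runs through the levels $i=m,\dots,1$. Level $i$ starts from the window $[y_{i+1}-w_i,\,y_{i+1}+w_i]$ and bisects it $2^i+5$ times. Each midpoint $x$ is sampled $N_i$ times. It becomes the right endpoint if $\hat f(x)\ge-\varepsilon_i$, and the left endpoint otherwise. The last interval has length $\varepsilon_i/d$, and $y_i$ is its right endpoint.

A ladder uses at most $n$ samples. BASE runs the left ladder and its mirror image, each with $n=\lfloor\eta T/3\rfloor$.

#### 4.1.4 Exponential weights and output

Let $\pi$ be the following mixture of uniform densities, whose total mass is at most one:

- the uniform density on $[0,1]$, with weight $1/2$;
- for each ladder, each $1\le i\le m$ and each $j\ge1$, the uniform density on $[y_i-2^j\varepsilon_i/d,\ y_i+2^j\varepsilon_i/d]$, with weight $2^{-i-2}/(j(j+1))$.

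Set $N=\lceil(1-\eta)T\rceil$. For integers $1\le k\le\sigma\sqrt N/2$, let $\lambda_k=k/(\sigma\sqrt N)$ and $W_0(s,k)=2^{-k}\pi(s)$. For $t=1,\dots,N$, sample a median $x_t$ of the density $\sum_k\lambda_kW_{t-1}(\cdot,k)$, and update

$$W_t(s,k)=W_{t-1}(s,k)\big(1+\lambda_k\operatorname{sign}(x_t-s)(Y_t-\mu_*)\big).$$

BASE returns one of $x_1,\dots,x_N$, chosen uniformly at random.

#### 4.1.5 Choice of the parameter $\eta$

The choice $\eta=1/2$ gives the optimal order for $\kappa\ge1$. The sharp constant needs $\eta$ to be small when $\kappa$ is large, so TILT selects it from the data. Let $T_i=\lfloor2^{-i}T\rfloor$ and $i_{\max}=\lfloor\frac1{10}\log_2T\rfloor$.

**Algorithm 1 (TILT).** Input: $\mu_*$ and $T$.

1. For $i=i_{\max},\dots,4$, obtain $z_i$ from $\mathrm{BASE}(T_i,1/2)$ and compute $\hat f(z_i)$ from $T_i$ fresh samples. Stop when $|\hat f(z_i)|>4^i/\sqrt T$ or $i=4$. Call the last index $I$.
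2. Obtain $z$ from $\mathrm{BASE}(\lfloor(1-2^{3-I})T\rfloor,\,2^{-I})$.
3. If $I=i_{\max}$, return $z$. Otherwise take $T_I$ fresh samples at each of $z$ and $z_{I+1}$, and return the point with the smaller $|\hat f|$.

Steps 1 and 3 together use at most $6\cdot2^{-I}T$ samples, so the budget is respected.

### 4.2 Regret Upper Bounds

**Theorem 2 (Model-agnostic upper bound)** *For every response function satisfying Assumption 1,*

$$\rho(\mathrm{TILT},\psi)\le\sigma\sqrt{2\Lambda}+C(1+\Lambda)^{1/3}.$$

**Proof sketch.** The guess $d$ lies between $a$ and $b$, up to a factor $3$. One of the ladders then locates $s_*$ well enough for $\pi$ to give mass about $e^{-\Lambda}$ to an interval of good answers. Exponential weights turn a mass $e^{-H}$ into a regret of $(\sigma\sqrt{2H}+O(1))/\sqrt N$. See Appendices A and B. ■

**Theorem 3 (Separated intervals)** *For every admissible $D$ with $\kappa<1$, there is an algorithm $\mathcal A_D$, depending on $D$, such that every $\psi\in\Psi(D)$ satisfies*

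$$\rho(\mathcal A_D,\psi)\le\kappa\Big(\sigma\sqrt{2\log(1/\kappa)}+C\big(1+\log(1/\kappa)\big)^{1/6}\Big).$$

**Proof sketch.** The agent locates $s_*$ from the steep side. It then shifts its answer towards the flat side, just far enough to land there with probability about $1-\kappa$. See Appendix B. ■

**Comparison with ZOOM.** Theorem 2 removes the whole factor $\sqrt{\log T\log\log T}$ from the expected regret, with the same assumption and the same prior knowledge. ZOOM's bound is also stated with probability $1-2/T$. We make no claim at that confidence level.

### 4.3 Regret Lower Bounds

**Theorem 4 (Lower bound on a single function)** *For every algorithm $\mathcal A$ and every admissible $D$, there is a bi-Lipschitz $\psi\in\Psi(D)$ with*

$$\rho(\mathcal A,\psi)\ge c\,\sigma\min(1,\kappa)\sqrt{1+|\log\kappa|}.$$

*Moreover, for each $\epsilon>0$ there is $K_\epsilon$, depending only on $\epsilon$, such that if $|\log\kappa|\ge K_\epsilon$, then $\psi$ can be chosen with*

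$$\rho(\mathcal A,\psi)\ge(1-\epsilon)\,\sigma\min(1,\kappa)\sqrt{2|\log\kappa|}.$$

**Proof sketch.** When $\kappa>1$, both sides allow the slopes $a$ and $b$. We can then hide a short ramp of slope $b$ at any of order $\kappa$ positions along a line of slope $a$. When $\kappa<1$, we use two translates of a kink. Repeating these perturbations at rapidly decreasing scales produces one function that is hard at infinitely many budgets. See Appendix C. ■

Theorems 2, 3 and 4 together give our main result.

**Corollary 5 (Optimal regret coefficient)** *For every admissible $D$,*

$$c\,\sigma\ \le\ \frac{V(D)}{\min(1,\kappa)\sqrt{1+|\log\kappa|}}\ \le\ C.$$

*For fixed $\mu_*$, and uniformly over the admissible $D$ of index $\kappa$,*

$$\frac{V(D)}{\sigma\min(1,\kappa)\sqrt{2|\log\kappa|}}\longrightarrow1\qquad\text{as }|\log\kappa|\to\infty.$$

TILT attains these bounds for $\kappa\ge1$ without knowing $D$. For small $\kappa$, prior knowledge cannot be dispensed with.

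**Theorem 6 (No adaptation to separation)** *Let $0<\kappa'\le\kappa<1$. Suppose that $\rho(\mathcal A,\psi)\le\sigma\kappa/5$ for all $\psi\in\Psi(1/\kappa',1/\kappa',1,1)$, a class of index $\kappa'$. Then $\rho(\mathcal A,\psi)\ge c\,\sigma$ for some $\psi\in\Psi(1/\kappa,1/\kappa',1,1)$, a class of index $\kappa$.*

*Consequently, if $\Gamma(\kappa)\to0$ as $\kappa\to0$, no algorithm has $\rho(\mathcal A,\psi)\le\Gamma(\kappa(\psi))$ for all $\psi$ satisfying Assumption 1.*

## 5 Examples

The table applies Corollary 5 with $\mu_*$ fixed and $K\to\infty$.

| Left slopes | Right slopes | $\kappa$ | $V(D)$ |
|---|---|---|---|
| $\{1\}$ | $\{1\}$ | $1$ | $\Theta(1)$ |
| $[1,K]$ | $[1,K]$ | $K$ | $\sim\sigma\sqrt{2\log K}$ |
| $[1,K]$ | $[K,K^2]$ | $1$ | $\Theta(1)$ |
| $[1,K^2]$ | $\{K\}$ | $1$ | $\Theta(1)$ |
| $\{K\}$ | $\{1\}$ | $1/K$ | $\sim\sigma\sqrt{2\log K}/K$ |

In the second and third rows, the slopes on each side oscillate by the same factor $K$. The third row even has the larger overall ratio of slopes. Yet only the second row is hard.

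The fourth row illustrates a general fact: if $\psi$ has a derivative on one side of $s_*$, then $\kappa\le1$. The coefficient of TILT is then bounded by an absolute constant, however irregular the other side is within Assumption 1.

## 6 Conclusion

Under ZOOM's assumption, a model-agnostic agent can reach expected regret $O(1/\sqrt T)$. The logarithm of the budget is replaced by the logarithm of the overlap index, and this remaining term cannot be removed.

Our results are asymptotic. The budget from which the upper bounds apply depends on $\psi$, the absolute constants are not optimized, and we have run no experiments. The exact value of $V(D)$ for moderate $\kappa$ remains open.

## Appendix A. The Slope Guess

In Appendices A and B, $\psi$ is fixed and satisfies Assumption 1. The meaning of "large $T$", $O(\cdot)$ and $o(\cdot)$ may depend on $\psi$ and $\mu_*$.

**Lemma 7** *With probability $1-o(1/T)$, we have $\min(a,b)/3\le d\le3\max(a,b)$. In that case,*

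$$\frac{\max(b,d)}{\min(a,d)}\le3e^\Lambda.\tag{1}$$

**Proof** By Hoeffding's inequality, all the grid estimates have error at most $G^{-1/2}$, except with probability $2(G+1)e^{-2G}=o(1/T)$. We work on this event.

By Assumption 1 and monotonicity, $|f(x)|/|x-s_*|$ is bounded away from $0$ and $\infty$ on $[0,1]\setminus\{s_*\}$. Hence $|f(\tilde s)|=O(G^{-1/2})$ and $|\tilde s-s_*|=O(G^{-1/2})$.

Since $2^{-j}\ge G^{-1/4}$, each $\hat l_j$ and $\hat r_j$ is within $O(G^{-1/4})$ of a true difference quotient at distance $2^{-j}(1+O(G^{-1/4}))$ from $s_*$. So there is a fixed $j_0$ such that, for large $T$ and all computed $j\ge j_0$,

$$\hat l_j\in[D_-/2,\,2D^-],\qquad\hat r_j\in[D_+/2,\,2D^+].$$

For these $j$, we have $\min(\hat l_j,\hat r_j)\le2b$ and $\max(\hat l_j,\hat r_j)\ge a/2$. Therefore

$$\min(d_{j-1},a/2)\le d_j\le\max(d_{j-1},2b).$$

Each of the two claimed bounds thus persists once it holds at some index $j\ge j_0$. It remains to find such indices.

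For the upper bound, assume by symmetry that $D^-=b$. Monotonicity gives $\liminf_j2^jf(s_*+2^{-j})\le2D_+\le2a$. Fix $j_1\ge j_0$ at which this quotient is less than $3a$. By continuity, $\hat r_{j_1}\le3a$ for large $T$. Then $d_{j_1}\le\max(\hat l_{j_1},\hat r_{j_1})\le\max(2b,3a)$.

For the lower bound, assume by symmetry that $D_-=a$. Now $\limsup_j2^jf(s_*+2^{-j})\ge D^+/2\ge b/2$. In the same way, some fixed $j_2\ge j_0$ has $d_{j_2}\ge\min(a/2,b/3)$ for large $T$.

Finally, the left side of (1) equals $\max(b/a,\,b/d,\,d/a,\,1)$, which is at most $3\max(\kappa,1)$. ■

## Appendix B. Regret Upper Bounds: Proofs of Theorems 2 and 3

Consider the left ladder. For $1\le i\le m$, let $\mathcal E_i$ be the event that, at every level $j$, all the estimates have error at most $\varepsilon_{\max(i,j)}$. These events increase with $i$.

**Lemma 8** *Suppose $D_-=a$, and fix $\bar d>0$. For large $n$, the following hold for all $0<d\le\bar d$ and $1\le i\le m$.*

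1. *$\mathbb P(\mathcal E_i^c)\le e^{-4^i}$. In particular, $\mathbb P(\mathcal E_m^c)\le e^{-(\log_2n)^2}$.*
2. *If $2^{2^i}\ge d/a$, then on $\mathcal E_i$,*
$$|y_i-s_*|\le\frac{4\varepsilon_i}{\min(a,d)},\qquad f(y_1)\ge-2\varepsilon_i,\qquad y_1\le s_*+w_i.$$
3. *If $d=a$ and $y$ is the projection of $y_1$ on $[0,1]$, then*
$$\mathbb E[-f(y)]_+^2\le\frac Cn,\qquad\mathbb E[y-s_*]_+^2\le\frac C{a^2n}.$$

**Proof** *Part 1.* For large $n$ and $j\le i$, we have $2N_j\varepsilon_i^2\ge4^{i+1}$. The levels $1,\dots,i$ compute at most $2^{i+3}$ estimates in total. Applying Hoeffding's inequality to each estimate, conditionally on the past, gives

$$\mathbb P(\mathcal E_i^c)\le\sum_{j\ge i}2^{j+4}e^{-4^{j+1}}\le e^{-4^i}.$$

*Part 2.* For large $n$ we have $w_m\ge1$, so the first window contains $s_*$. Suppose that the window of some level $j\ge i$ contains $s_*$. On $\mathcal E_i$, each new left endpoint has $f<0$, and each new right endpoint has $f\ge-2\varepsilon_j$. Hence

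$$f(y_j)\ge-2\varepsilon_j,\qquad y_j\le s_*+\varepsilon_j/d.$$

Choose $r>0$ such that $f(s_*-h)\le-ah/2$ for $0\le h\le r$. For large $n$ we have $2\varepsilon_m<ar/2$, so the first inequality forces $y_j\ge s_*-4\varepsilon_j/a$. Thus $|y_j-s_*|\le4\varepsilon_j/\min(a,d)$.

If $j>i$, this bound equals $16\varepsilon_{j-1}/\min(a,d)\le w_{j-1}$, so the next window contains $s_*$. Induction down to $j=i$ proves the first claim.

At a level $j<i$, the initial right endpoint is at least $y_{j+1}$, and each new right endpoint has $f\ge-\varepsilon_j-\varepsilon_i$. The inequality $f(y_j)\ge-2\varepsilon_i$ therefore persists down to $j=1$. Also, $y_1\le s_*+\varepsilon_i/d+\sum_{j<i}w_j\le s_*+w_i$.

*Part 3.* When $d=a$, Part 2 applies to every $i$. Split according to the least $i$ for which $\mathcal E_i$ holds, with $\mathcal E_0=\emptyset$. The two expectations are at most

$$\sum_{i=1}^m4\varepsilon_i^2\,\mathbb P(\mathcal E_{i-1}^c)+\mathbb P(\mathcal E_m^c)\qquad\text{and}\qquad\sum_{i=1}^mw_i^2\,\mathbb P(\mathcal E_{i-1}^c)+\mathbb P(\mathcal E_m^c).$$

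The claim follows from Part 1, since $\sum_i16^i\,4^{2^i}e^{-4^{i-1}}<\infty$. ■

**Lemma 9** *Fix $\pi$, and let $J$ be an interval containing $s_*$ on which $|f|\le\Delta$. Put $H=\log(1/\pi(J))$. For every $1\le k\le\sigma\sqrt N/2$, the output of Section 4.1.4 satisfies*

$$\Big(1-\frac{\lambda_k}2\Big)\mathbb E|f(\hat s)|\le2\Delta+\frac\sigma{\sqrt N}\Big(\frac Hk+\frac k2+1\Big)+\lambda_k^2.$$

**Proof** Since $x_t$ is a median, $\sum_k\int\lambda_k\operatorname{sign}(x_t-s)W_{t-1}(s,k)\,ds=0$. The total weight is therefore constant, and $\int_JW_N(s,k)\,ds\le1$.

Write $\lambda=\lambda_k$ and $\xi_t=Y_t-\mu_*$. Let $g(x)$ be the mean of $\operatorname{sign}(x-s)$ when $s$ follows $\pi$ conditioned on $J$. For $|u|\le1/2$, we have $\log(1+u)\ge u-u^2/2-|u|^3$. Together with Jensen's inequality on $J$, this gives

$$\lambda\sum_{t=1}^Ng(x_t)\xi_t\le H+k+\frac{\lambda^2}2\sum_{t=1}^N\xi_t^2+N\lambda^3.$$

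Given the past, $\xi_t$ has mean $f(x_t)$ and second moment $\sigma^2+(1-2\mu_*)f(x_t)\le\sigma^2+|f(x_t)|$. Moreover, $gf=|f|$ outside $J$, and $gf\ge|f|-2\Delta$ on $J$. Take expectations and divide by $\lambda N$. ■

**Proposition 10** *There is $T_0(\psi)$ such that, for all $T\ge T_0$ and $\eta\in[T^{-1/8},1/2]$, the output of $\mathrm{BASE}(T,\eta)$ satisfies*

$$\sqrt T\,\mathbb E|f(\hat s)|\le(1+\eta)\,\sigma\sqrt{2\Lambda}+C\sqrt{\log(1/\eta)}.$$

**Proof** For large $T$ the three steps fit in the budget, and $n\ge\eta T/4\ge T^{7/8}/4$. All the estimates below are therefore uniform in $\eta$. We treat the case $D_-=a$. In the other case, the same argument applies to the mirror ladder.

Let $J$ be the interval of length $1/(\max(b,d)\sqrt T)$ with endpoint $s_*$, on a side whose upper Dini derivative is $b$. For large $T$, we have $J\subset[0,1]$ and $|f|\le2/\sqrt T$ on $J$. Put $H=\log(1/\pi(J))$.

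We always have $d\le T$, so the uniform component of $\pi$ gives $H=O(\log T)$. The failure of the event of Lemma 7, or of $\mathcal E_m$, thus contributes $o(1)$ to $\mathbb EH$.

Suppose now that both events hold. Let $i_0$ be the least positive integer with $2^{2^{i_0}}\ge3e^\Lambda$. By (1), Lemma 8(2) applies to all indices from $i_0$ on. Let $i$ be the least index $i\ge i_0$ for which $\mathcal E_i$ holds, and let $j$ be the least integer with $2^j\ge5d/\min(a,d)$. Then $2^j\le30e^\Lambda$.

By Lemma 8(2), the support of the component $(i,j)$ of $\pi$ contains $J$. Its length is at most $20\varepsilon_i/\min(a,d)$. Using (1),

$$e^H\le2^{i+2}j(j+1)\cdot20\,\varepsilon_i\sqrt T\cdot\frac{\max(b,d)}{\min(a,d)}\le C\,8^i(2+\Lambda)^2\,\eta^{-1/2}e^\Lambda.$$

By Lemma 8(1), the expectation of $i$ on these events is at most $i_0+1\le C\log(2+\Lambda)$. Therefore

$$\mathbb EH\le\bar H:=\Lambda+\tfrac12\log(1/\eta)+C\log(2+\Lambda).$$

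Apply Lemma 9, conditionally on the first two steps, with the deterministic index $k=\lceil\sqrt{2\bar H}\rceil=O(\sqrt{\log T})$. Since $\sqrt{T/N}\le1+\eta$, we obtain

$$\sqrt T\,\mathbb E|f(\hat s)|\le4+(1+\eta)\,\sigma\big(\sqrt{2\bar H}+3/2\big)+o(1).$$

It remains to note that $\sqrt{2\bar H}\le\sqrt{2\Lambda}+\sqrt{\log(1/\eta)}+C$. ■

### Proof of Theorem 2

Let $\nu=(1+\Lambda)^{1/6}$, and let $k$ be the least integer $k\ge4$ with $2^k\ge\nu$. For large $T$ we have $i_{\max}>k$, and Proposition 10 applies to every call of BASE.

Given that step 1 reaches the index $i$, we have $\mathbb E|\hat f(z_i)|\le C\nu^32^{i/2}/\sqrt T$. Markov's inequality gives $\mathbb P(I=i)\le C\nu^32^{-3i/2}$ for $i>4$. Hence

$$\mathbb E\,2^{I/2}\le2^{k/2}+C\nu^32^{-k}\le C\nu^2.\tag{2}$$

The comparison in step 3 returns a point whose regret exceeds the smaller of the two regrets by at most the sum of two estimation errors. By (2), this costs at most $C\nu^2/\sqrt T$ in expectation.

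On $\{I\le k\}$, the point $z_{I+1}$ passed its test. So $|f(z_{I+1})|$ is at most $4^{k+1}/\sqrt T$ plus the sum of the errors of the tests performed with index at most $k+1$. It follows that

$$\mathbb E\big(|f(z_{I+1})|\mathbf 1_{I\le k}\big)\le C4^k/\sqrt T\le C\nu^2/\sqrt T.$$

On $\{I>k\}$, Proposition 10 gives

$$\sqrt T\,\mathbb E\big(|f(z)|\,\big|\,I\big)\le(1+C2^{-I})\,\sigma\sqrt{2\Lambda}+C\sqrt I\le\sigma\sqrt{2\Lambda}+C\nu^2+C2^{I/2}.$$

Adding the three contributions and using (2), we get $\rho(\mathrm{TILT},\psi)\le\sigma\sqrt{2\Lambda}+C\nu^2$. ■

### Proof of Theorem 3

By symmetry, assume $D_-=a$. Since $D^-\ge a>b$, we then have $D^+=b$. Set

$$\beta=\sqrt{2\log(1/\kappa)},\quad\eta=\tfrac12(1+\beta)^{-2/3},\quad n=\lfloor\eta T\rfloor,\quad N=T-n,\quad a'=(1-\eta)a.$$

The algorithm $\mathcal A_D$ runs the left ladder with budget $n$ and $d=a$, and takes $y$ as in Lemma 8(3). It then takes $N$ fresh samples at $y$ and returns

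$$\hat s=y+\frac1{a'}\Big[\frac{\sigma\beta}{\sqrt N}-\hat f(y)\Big]_+.$$

Write $Z=\hat f(y)-f(y)$.

**Step 1. Errors on the steep side.** Take $\omega>0$ small enough that $-\omega\le f(x)<0$ implies $a'(s_*-x)\le-f(x)$.

If $\hat s<s_*$, then $y\le\hat s<s_*$, so $|f(\hat s)|\le-f(y)$. If moreover $f(y)\ge-\omega$, then

$$\sigma\beta/\sqrt N-\hat f(y)\le a'(\hat s-y)<-f(y),$$

that is, $Z>\sigma\beta/\sqrt N$. Given such a $y$, Bernstein's inequality bounds the probability of this event by

$$\exp\Big(-\frac{\sigma^2\beta^2}{2(\sigma^2+\omega)+2\sigma\beta/(3\sqrt N)}\Big).$$

By Lemma 8(3), $\mathbb E[-f(y)]_+\le C/\sqrt n$, and the case $f(y)<-\omega$ contributes at most $C/(n\omega)$. Letting $T\to\infty$ and then $\omega\to0$ gives

$$\limsup_T\sqrt T\,\mathbb E[-f(\hat s)]_+\le C\eta^{-1/2}e^{-\beta^2/2}=C\kappa\,\eta^{-1/2}.$$

**Step 2. Errors on the flat side.** We have

$$[\hat s-s_*]_+\le[y-s_*]_++\frac1{a'}\Big(\frac{\sigma\beta}{\sqrt N}+[-f(y)]_++|Z|\Big).$$

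By Lemma 8(3), the $L^2$ norm of the right side is at most $(\sigma\beta/\sqrt N+C/\sqrt n)/a'$.

For each $b'>b$, there is $r>0$ such that $[f(x)]_+\le b'[x-s_*]_++[x-s_*]_+^2/r^2$ for all $x$. At $x=\hat s$, the quadratic term has expectation $O(1/T)$. Hence

$$\limsup_T\sqrt T\,\mathbb E[f(\hat s)]_+\le\kappa\big((1-\eta)^{-3/2}\sigma\beta+C\eta^{-1/2}\big).$$

The two steps give $\rho(\mathcal A_D,\psi)\le\kappa(\sigma\beta+C\eta\beta+C\eta^{-1/2})\le\kappa(\sigma\beta+C(1+\beta)^{1/3})$. ■

## Appendix C. Regret Lower Bounds: Proofs of Theorems 4 and 6

Fix an algorithm $\mathcal A$, an admissible $D$, and $\gamma\in(0,1/4]$. Choose $\omega>0$ such that $u(1-u)\ge\sigma^2/(1+\gamma)$ whenever $|u-\mu_*|\le\omega$. We write $\mathbb P_f$ for the law of the run of $\mathcal A$ on $\mu_*+f$, and $\|\cdot\|$ for the supremum norm.

**Lemma 11 (Change of measure)** *Fix $\delta>0$. For large $T$, if $\|f\|,\|\tilde f\|\le\omega$ and $\|f-\tilde f\|\le\delta/\sqrt T$, then every event $B$ satisfies*

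$$\mathbb P_{\tilde f}(B)^{1+1/\gamma}\le2\exp\Big(\frac{(1+\gamma)^2\delta^2}{2\sigma^2}\Big)\mathbb P_f(B).$$

**Proof** For $u$ and $v$ within $\omega$ of $\mu_*$, Taylor's formula gives, uniformly,

$$u\Big(\frac vu\Big)^{1+\gamma}+(1-u)\Big(\frac{1-v}{1-u}\Big)^{1+\gamma}=1+\frac{\gamma(1+\gamma)(v-u)^2}{2u(1-u)}+O(|v-u|^3).$$

Let $L=d\mathbb P_{\tilde f}/d\mathbb P_f$. Conditioning round by round, we get

$$\mathbb E_fL^{1+\gamma}\le\exp\Big(\frac{\gamma(1+\gamma)^2\delta^2}{2\sigma^2}+o(1)\Big).$$

Hölder's inequality gives $\mathbb P_{\tilde f}(B)^{1+1/\gamma}\le(\mathbb E_fL^{1+\gamma})^{1/\gamma}\,\mathbb P_f(B)$, and the claim follows. ■

**Seeds and patterns.** A *type* is a pair $(p,q)\in[D_-,D^-]\times[D_+,D^+]$. Let $\ell_{p,q}(x)$ equal $px$ for $x\le0$ and $qx$ for $x\ge0$. The following two kinds of functions are continuous, strictly increasing and piecewise linear, with finitely many pieces.

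- A *seed* of type $(p,q)$ is such a function $f$ on $[0,1]$, with $\|f\|<\omega$ and a zero $s\in(0,1)$, that equals $\ell_{p,q}(\cdot-s)$ on some interval $[s-2r,s+2r]\subset(0,1)$.
- A *pattern* for $(p,q)$ is such a function $\varphi$ on $\mathbb R$, with a zero $\theta$, such that $\varphi-\ell_{p,q}$ is bounded. We also require that $\varphi(\theta+h)/h$ lie in $[D_-,D^-]$ for all $h<0$, and in $[D_+,D^+]$ for all $h>0$.

*Inserting* $\varphi$ into $f$ at scale $t$ gives

$$f^{\varphi,t}(x)=f(x)+t\,(\varphi-\ell_{p,q})\Big(\frac{x-s}t\Big),\qquad\|f^{\varphi,t}-f\|\le t\,\|\varphi-\ell_{p,q}\|.$$

This function equals $t\varphi((x-s)/t)$ on $[s-2r,s+2r]$. For small $t$, it differs from $f$ by a constant on each side of that interval. It is then a seed, possibly of another type, with zero $s+t\theta$.

**Lemma 12 (From one budget to one function)** *Let $\mathcal F$ be a finite family of patterns for a type $(p,q)$, and let $v>0$. Suppose that for every seed $f$ of type $(p,q)$ and all large $T$, there is $\varphi\in\mathcal F$ such that $\mathcal A$, with budget $T$, has expected regret at least $v/\sqrt T$ on $\mu_*+f^{\varphi,1/\sqrt T}$. Then $\rho(\mathcal A,\psi)\ge v$ for some bi-Lipschitz $\psi\in\Psi(D)$.*

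**Proof** An arbitrarily small insertion can change any type $(p_1,q_1)$ into any type $(p_2,q_2)$. For this, use the pattern that equals $\ell_{p_2,q_2}$ on $[-1,1]$ and continues with slope $p_1$ on the left and $q_1$ on the right.

Start from any seed $f_1$ of type $(p,q)$. Build seeds $f_2,f_3,\dots$ by repeating a cycle of four insertions:

1. the insertion given by the hypothesis, at a budget $T$ larger than all the earlier ones;
2. a change to type $(D_-,D_+)$;
3. a change to type $(D^-,D^+)$;
4. a change back to type $(p,q)$.

All the slopes that occur belong to one finite set of positive numbers, so the $f_k$ are uniformly bi-Lipschitz on $[0,1]$. Let $s_k$ be the zero of $f_k$ and let $g_k=f_k(s_k+\cdot)$. Choose a radius $r_k\le r_{k-1}/2$ for $f_k$ as in the definition of a seed, with $r_0=1$.

Once $f_k$ is built, choose $0<\tau_k\le r_k/k$. If $f_k$ comes from an insertion of the first kind at budget $T$, require also $\tau_k\le T^{-2}$. An insertion at scale $t$ moves each of $f_j$, $s_j$ and $g_j$ by $O(t)$. We choose the scale of the $j$-th insertion so that these moves are at most $\min_{k\le j}2^{k-j-1}\tau_k$.

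Then $f_k$, $s_k$ and $g_k$ converge to limits $f$, $s$ and $g=f(s+\cdot)$, and each is within $\tau_k$ of its limit. The function $\psi=\mu_*+f$ is a bi-Lipschitz response function with threshold $s$.

*Dini derivatives.* Let $r_{k+1}\le|h|\le r_k$. Since $|s_{k+1}-s_k|\le r_k$, the quotient $g_{k+1}(h)/h$ is a difference quotient of the inserted pattern at its zero. It therefore lies in the Dini interval of its side. It differs from $g(h)/h$ by at most $\tau_{k+1}/r_{k+1}\le1/(k+1)$. So the Dini derivatives of $\psi$ lie in the prescribed intervals.

At $h=\pm r_k$, the quotient $g(h)/h$ is within $1/k$ of the corresponding slope in the type of $f_k$. The insertions of the second and third kinds thus make all four endpoints limit points. Hence $\psi\in\Psi(D)$.

*Regret.* By coupling the observations, the expected regrets at budget $T$ on two response functions differ by at most $T+1$ times their supremum distance. At each budget used in an insertion of the first kind, the regret on $\psi$ therefore satisfies

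$$\sqrt T\,\mathbb E(\mathcal R_T)\ge v-(T+1)T^{-3/2}.$$

These budgets tend to infinity, so $\rho(\mathcal A,\psi)\ge v$. ■

In the two remaining proofs, $f$ is a seed with zero $s$, the budget $T$ is large, patterns are inserted at scale $1/\sqrt T$, and $U=\sqrt T(\hat s-s)$.

### Proof of Theorem 4

**Step 1. A hidden ramp.** Suppose $\kappa>1$, so that both Dini intervals contain $[a,b]$. Use the type $(a,a)$, and set

$$\delta=(1-3\gamma)\,\sigma\sqrt{2\log\kappa},\qquad M=\lceil\gamma\kappa/2\rceil,\qquad\theta_j=2j\delta/b\quad(0\le j<M).$$

Let $\Pi$ be the projection on $[-\delta,\delta]$, and define

$$\varphi_j(x)=a(x-\theta_j)+\Pi\big((b-a)(x-\theta_j)\big).$$

The slopes of $\varphi_j$ are $a$ and $b$, and $\|\varphi_j-\ell_{a,a}\|\le\delta+a\theta_j\le(1+\gamma)\delta$. So $\varphi_j$ is a pattern. Let $\mathbb P_j$ be the law of the run after inserting it into $f$.

The events $B_j=\{|U-\theta_j|<\delta/b\}$ are disjoint. Hence some $j$ has $\mathbb P_f(B_j)\le1/M\le2/(\gamma\kappa)$. Apply Lemma 11 with $(1+\gamma)\delta$ in place of $\delta$. Since $(1+\gamma)^2(1-3\gamma)\le1-\gamma$,

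$$\mathbb P_j(B_j)^{1+1/\gamma}\le2\kappa^{1-\gamma}\cdot\frac2{\gamma\kappa}=\frac4\gamma\,\kappa^{-\gamma}.$$

Thus $\mathbb P_j(B_j)\le\gamma$ once $\kappa$ exceeds a constant depending only on $\gamma$.

We have $\varphi_j(\theta_j\pm\delta/b)=\pm\delta$. By monotonicity, the regret outside $B_j$ is at least $\delta/\sqrt T$. Lemma 12 therefore applies with

$$v=(1-\gamma)(1-3\gamma)\,\sigma\sqrt{2\log\kappa}.\tag{3}$$

**Step 2. Two translates.** If $\kappa<1$, assume by symmetry that $D_-=a$ and $D^+=b$, and take $(p,q)=(a,b)$. If $\kappa\ge1$, take $(p,q)=(a,a)$. In both cases, $q/p=\min(1,\kappa)$.

For any $\delta>0$, use the patterns $\varphi_0=\ell_{p,q}$ and $\varphi_1=\ell_{p,q}(\cdot-\delta/p)$, which are at distance $\delta$. Let $\mathbb P_0$ and $\mathbb P_1$ be the corresponding laws, and let $B=\{U\le(1-\gamma)\delta/p\}$. After multiplication by $\sqrt T$, the two expected regrets are at least

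$$(1-\gamma)\min(1,\kappa)\,\delta\;\mathbb P_0(B^c)\qquad\text{and}\qquad\gamma\delta\;\mathbb P_1(B).$$

Either $\mathbb P_0(B)\le\gamma$, or Lemma 11 bounds $\mathbb P_1(B)$ from below. In both cases, Lemma 12 applies with

$$v=\delta\min\Big\{(1-\gamma)^2\min(1,\kappa),\ \ \tfrac12\gamma^{2+1/\gamma}\exp\Big(-\frac{(1+\gamma)^2\delta^2}{2\sigma^2}\Big)\Big\}.\tag{4}$$

For $\kappa<1$, choose $\delta=(1-3\gamma)\sigma\sqrt{2\log(1/\kappa)}$. The exponential in (4) is then at least $\kappa^{1-\gamma}$. Once $\kappa$ is below a constant depending only on $\gamma$, the first term is the minimum, and

$$v=(1-\gamma)^2(1-3\gamma)\,\sigma\kappa\sqrt{2\log(1/\kappa)}.\tag{5}$$

**Step 3. Conclusion.** Taking $\gamma$ small in (3) and (5) proves the second claim of the theorem. With $\epsilon=1/2$, it also proves the first claim when $|\log\kappa|\ge\max(1,K_{1/2})$.

For the remaining values of $\kappa$, take $\gamma=1/4$ and $\delta=\sigma$ in (4). This gives $v\ge c\,\sigma\min(1,\kappa)$, which suffices because $|\log\kappa|$ is bounded by an absolute constant. ■

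### Proof of Theorem 6

Take $\gamma=1/4$, $D=(1/\kappa,1/\kappa',1,1)$ and $(p,q)=(1/\kappa',1)$. Define

$$\varphi(x)=\begin{cases}x/\kappa'-\sigma&\text{if }x\le0,\\ x/\kappa-\sigma&\text{if }0\le x\le\sigma\kappa,\\ x-\sigma\kappa&\text{if }x\ge\sigma\kappa.\end{cases}$$

At its zero $\sigma\kappa$, the left difference quotients of $\varphi$ lie in $[1/\kappa,1/\kappa']$, and the right ones equal $1$. Also, $\|\varphi-\ell_{p,q}\|=\sigma$. So $\varphi$ is a pattern.

Let $B=\{U\le\sigma\kappa/2\}$. For any seed $f$ of type $(p,q)$, the function $\mu_*+f$ belongs to $\Psi(1/\kappa',1/\kappa',1,1)$. By hypothesis, the expected regret on it is at most $\sigma\kappa/(4\sqrt T)$ for large $T$. Outside $B$, the regret on it is at least $\sigma\kappa/(2\sqrt T)$. Hence $\mathbb P_f(B)\ge1/2$.

By Lemma 11 with $\delta=\sigma$, the event $B$ has probability at least $2^{-6}e^{-25/32}$ after $\varphi$ is inserted. On $B$, the regret is then at least $\sigma/(2\sqrt T)$, since $\varphi(\sigma\kappa/2)=-\sigma/2$. Lemma 12 gives the first claim with $c=2^{-7}e^{-25/32}$.

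Finally, suppose that some algorithm had a guarantee $\Gamma$ tending to zero. Choose $\kappa<1$ with $\Gamma(\kappa)<c\,\sigma$, and then $\kappa'\le\kappa$ with $\Gamma(\kappa')\le\sigma\kappa/5$. This contradicts the first claim. ■
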